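# The Limits of Bid Prices for Itineraries over Time Intervals: A Square Root Law and the Exact Exponent for Every Capacity

Claude

*Autonomous unpublished manuscript*

We determine how much revenue bid prices can guarantee when customers book resources over intervals of days. Requests arrive independently with known probabilities, and customers choose among the offered resources according to a substitutable choice model. Let $\Delta$ be the ratio of the longest stay to the shortest, rounded up. For unit capacities, the known guarantees for bid prices are of order $1/\Delta$. We show that the best possible guarantee is of order $1/\sqrt{\Delta}$. Time-dependent prices that are fixed in advance attain this order. Prices that are recomputed in every period from the entire history cannot beat it, even with one resource and stationary demand. Neither can up to $\Delta/2$ rounds of rollout on prices that depend on the period and the state. For any fixed minimum capacity $C$, the best guarantee is $\Delta^{-1/\kappa_C}$, up to constants that depend only on $C$. The exponent comes from a fixed point equation and is the same for prices fixed in advance and for adaptive prices. Its first four values are $1/2$, $1/4$, $3/17$ and $13/97$, and $\kappa_C/C$ converges to a renewal constant that is approximately $1.74$.

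## 1. Introduction

A bid price policy puts a price on each day of each resource. It charges a booking the sum of the prices of the days that the booking uses, and it offers the assortment with the largest expected revenue net of these charges. Linear value function approximations, dual solutions of fluid approximations and decompositions by resource and day all lead to policies of this form. When such a policy has a weak guarantee, one would like to know whether the prices were chosen poorly or whether no good prices exist.

We study this question in the model of Rusmevichientong, Sumida, Topaloglu and Bai (2023), henceforth RSTB. In that model, resources have unit capacities and each customer requests between $\mathsf D_{\min}$ and $\mathsf D_{\max}$ consecutive days. RSTB give two static policies, with guarantees of $1/(2\mathsf D_{\max})$ and $1/(2+\lceil(\mathsf D_{\max}-1)/\mathsf D_{\min}\rceil)$, and show how to perform rollout on them efficiently. Both are bid price policies. Their experiments try several ways to go further, including recomputing the prices, spreading revenue differently over the days, and allowing several units of a resource. We identify the best worst-case order that bid prices can reach by any of these means.

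**Main Contributions:** Throughout, $\Delta=\lceil \mathsf D_{\max}/\mathsf D_{\min}\rceil$, and guarantees are fractions of the optimal total expected revenue.

*A Limit on All Bid Price Policies.* For each capacity $C$, we define a number $\kappa_C$ and construct instances on which every bid price policy obtains an $O(\Delta^{-1/\kappa_C})$ fraction, with a constant that depends on $C$ (Theorem 4.1). The instances have one resource and stationary demand. The prices may be random, negative and history dependent, as long as they are set before the current request is seen. We have $\kappa_1=2$, so the limit for unit capacities is $O(1/\sqrt\Delta)$.

*A Limit on Rollout.* For unit capacities, the $O(1/\sqrt\Delta)$ limit survives up to $\Delta/2$ rounds of exact rollout, starting from any prices that depend on the period and the state (Theorem 4.3).

*Static Prices That Reach the Limit.* When every resource has at least $C$ units, we construct time-dependent prices, fixed in advance, with a guarantee of $\Omega(\Delta^{-1/\kappa_C})$ (Theorem 5.1). The result allows any number of resources, nonstationary demand and any substitutable choice model. The construction is efficient whenever assortment optimization is. For unit capacities, it improves the order of both guarantees in RSTB quadratically.

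*The Exponent.* The values $\kappa_1=2$ and $\kappa_2=4$ suggest that $\kappa_C=2C$, but $\kappa_3=17/3$ and $\kappa_4=97/13$ (Proposition 3.2). With three or more units, the stays that block the longest stay are long enough to be blocked themselves. The worst instances are therefore recursive.

**Literature Review:** Talluri and van Ryzin (1998) show that bid prices are suboptimal in general but asymptotically optimal as capacities and demand grow. Adelman (2007) and Topaloglu (2009) compute prices that depend on time and on remaining capacity. When a product uses at most $L$ resources, Ma et al. (2020) obtain a guarantee of $1/(1+L)$ from nonlinear approximations, and Jiang (2023) obtains it from time-dependent additive prices. As far as we are aware, no earlier guarantee for bid prices in the model of RSTB has an order better than $1/\Delta$.

Item pricing in combinatorial auctions is a close relative. Correa et al. (2023) show that fixed item prices obtain $1/(1+L)$ of the optimal welfare for bundles of size at most $L$. An example of Feldman et al. (2015) shows that fixed item prices lose a factor of order $L$, even on intervals. That example does not limit bid prices, because a single price change resolves it. For packing programs with capacity $C$, scaling and rounding a fractional solution loses a factor of order $L^{1/C}$; see Bansal et al. (2012). Our exponent $1/\kappa_C$ is smaller than $1/C$ for every $C$.

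Policies that are not restricted to additive prices do much better on intervals. Chawla et al. (2019) obtain a guarantee of order $\log\log L/\log L$ from bundle prices, matching a bound of Im and Wang (2011) against the offline optimum. For general choice models, the method of Simchi-Levi et al. (2025) gives a guarantee of order $1/\log L$, as Hu and Wu (2025) point out. Hu and Wu (2025) and Zhang et al. (2026) obtain constant guarantees under specific choice and arrival models. Our policy does not improve on these policies. Our results instead measure the cost of using additive prices.

We borrow three standard devices. Nested intervals appear in the lower bound of Im and Wang (2011). Shifted grids go back to Hochbaum and Maass (1985) and are used for intervals by Chawla et al. (2019). We compute prices by multiplicative updates; see Arora et al. (2012).

**Organization:** Section 2 defines the problem and the policies. Section 3 defines the exponent. Section 4 gives the limits, and Section 5 gives the matching policy. Section 6 concludes.

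## 2. Problem Formulation

We have resources $\mathcal N=\{1,\ldots,N\}$, days $1,\ldots,T$ and time periods $1,\ldots,Q$. Let $\mathcal F$ be a family of intervals of days, with shortest length $\mathsf D_{\min}$ and longest length $\mathsf D_{\max}$. Each period brings at most one request, independently of the other periods. The request in period $q$ is for $J\in\mathcal F$ with probability $\lambda^q_J$.

A customer who is offered $S\subseteq\mathcal N$ in period $q$ chooses resource $i$ with probability $\phi^q_i(S)$, which is zero for $i\notin S$. The choice model is *substitutable*, meaning that $\phi_i^q(S\cup\{j\})\le\phi_i^q(S)$ for $i\in S$. Booking resource $i$ over $J$ yields a revenue of $r_{i,J}\ge0$, and $r_{\max}$ is the largest revenue.

Resource $i$ has $C_i$ units on each day. A booking needs and consumes one unit on each of its days. A customer who chooses an unavailable resource leaves. The main model of RSTB has $C_i=1$ for all $i$, and their Appendix N treats multiple units heuristically. We let $\mathsf{OPT}$ be the optimal total expected revenue and assume that it is positive.

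For a price vector $p=(p_{i,\ell})$ indexed by resources and days, let

$$A^q_J(p)\in\arg\max_{S\subseteq\mathcal N}\ \sum_{i\in\mathcal N}\phi^q_i(S)\Big[r_{i,J}-\sum_{\ell\in J}p_{i,\ell}\Big].\tag{1}$$

We consider two classes of policies.

- A **static bid price policy** fixes nonnegative vectors $p^1,\ldots,p^Q$ in advance. It offers $A^q_J(p^q)$ regardless of the state, with ties broken by an arbitrary fixed rule.
- An **adaptive bid price policy** selects a real vector $p^q$ at the start of period $q$, before seeing the request, as any randomized function of the history. It offers a maximizer of (1), breaks ties in any way, and may restrict (1) to the available resources.

The resource based policy of RSTB is a static bid price policy. So is their itinerary based policy: in their notation, it uses the prices $p^q_{i,\ell}=\sum_{[a,b]}\mathbb 1_{\{\ell\in C_{[a,b]}\}}\gamma^{q+1}_{i,[a,b]}$. The greedy policy for any value function approximation that is separable by resource and day is an adaptive bid price policy, however often the approximation is recomputed.

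Both static policies of RSTB can lose a factor of order $\Delta$. Their Appendix D shows this for the itinerary based policy. For the resource based policy, take a sure request for day 1 with revenue 2, followed by a sure request for $[1,\Delta]$ with revenue $\Delta$. The policy prices each day at 1 and accepts the first request.

We use one consequence of substitutability, which is essentially Lemma A.1 of RSTB. For $v\in\mathbb R^N$, removing the resources with $v_i\le0$ from an assortment cannot reduce the choice probabilities of the others. Hence

$$\max_{S}\sum_{i}\phi^q_i(S)\,v_i=\max_S\sum_i\phi^q_i(S)\,v_i^+.\tag{2}$$

In particular, every maximizer on the left side has $\phi_i^q(S)=0$ whenever $v_i<0$.

## 3. The Exponent

Fix an integer $C\ge1$. Let $\mathcal H$ be the set of nondecreasing 1-Lipschitz functions $s:[0,\infty)\to[0,1]$. For $s\in\mathcal H$ and $t\in[0,1]$, define the *chain* $x_c=x_c(s,t)$ by

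$$x_0=0,\qquad x_{c+1}=x_c+1+t-s(x_c),\qquad c=0,\ldots,C-1.\tag{3}$$

The map $x\mapsto x-s(x)$ is nondecreasing and 1-Lipschitz. By induction, the slope of $x_C(s,\cdot)$ therefore lies in $[1,C]$. Here and below, bounds on slopes refer to all difference quotients. Define

$$(\Phi s)(x)=\min\{t\in[0,1]:x_C(s,t)\ge x\},$$

with value 1 when the set is empty. On $[x_C(s,0),x_C(s,1)]$, the function $\Phi s$ is the inverse of $x_C(s,\cdot)$ and has slope in $[1/C,1]$. It is constant on either side, so $\Phi s\in\mathcal H$.

The following picture motivates (3), although the proofs do not rely on it. Let $g$ be small, and say that a block of $g^{-x}$ days has *scale* $x$. Suppose that each block of scale $x$ receives $g^{1-s(x)}$ requests in expectation, and that shorter stays pay more per day. Prices that admit a long stay must then admit most of the shorter stays inside it. After a $g^t$ fraction of the horizon, a typical block of scale $x+1+t-s(x)$ contains a booked block of scale $x$. Repeating this $C$ times puts $C$ bookings on one day in a typical block of scale $x_C$.

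Thus, a stay of scale $x$ can remain on sale for about a $g^{(\Phi s)(x)}$ fraction of the horizon. If $\Phi s=s$, then every scale sells only about a $g$ fraction of the calendar.

**Lemma 3.1 (Fixed Point)** *The iterates of $\Phi$, starting from the zero function, increase to a function $h\in\mathcal H$ with $\Phi h=h$. Let $\kappa_C=x_C(h,1)$.*

*(a) The function $h$ vanishes on $[0,C]$ and increases strictly from 0 to 1 on $[C,\kappa_C]$.*

*(b) For $x\in[C,\kappa_C]$, the chain $x_c(h,h(x))$ ends at $x$, and each of its steps has length in $[1,2]$.*

*(c) Let $C\ge2$. Then $h$ is $\frac12$-Lipschitz. Moreover, there is $\sigma_C<\frac23$ such that $\Phi s$ is $\sigma_C$-Lipschitz whenever $s\in\mathcal H$ is $\frac23$-Lipschitz and vanishes on $[0,C]$.*

**Proposition 3.2 (Values of the Exponent)** *We have $\kappa_1=2$, $\kappa_2=4$, $\kappa_3=17/3$ and $\kappa_4=97/13$. For every $C$,*

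$$C\,U(1)\le\kappa_C\le(C+1)\,U(1),$$

*where $U$ is the unique continuous solution on $[0,1]$ of $U(t)=1+\int_0^tU(t-v)(1+v)^{-2}\,dv$.*

Both proofs are in Appendix A. Numerical integration gives $U(1)\approx1.74$. From now on, we write $\kappa$ for $\kappa_C$.

Let $\mathcal X$ be the smallest set that contains $\kappa$ and, together with each of its elements $x>C$, contains the chain $x_c(h,h(x))$. We call its elements the *critical scales*. The other points of the chain of $x$ lie in $[0,x-1]$, so $\mathcal X$ is finite. For $C=1,2,3$, it equals $\{0,2\}$, $\{0,2,4\}$ and $\{0,\frac43,2,\frac83,4,\frac{17}3\}$, respectively.

## 4. Limits on Bid Prices and Their Rollout

We turn the picture in Section 3 into an instance with one length of stay for each critical scale.

**Theorem 4.1 (Limit on Adaptive Bid Prices)** *For each $C\ge1$, there is a constant $b_C$ with the following property. For every $\Delta$, there is an instance with one resource of capacity $C$, stationary arrival probabilities, $\mathsf D_{\min}=1$ and $\mathsf D_{\max}\le\Delta$ on which every adaptive bid price policy obtains at most $b_C\,\Delta^{-1/\kappa_C}\,\mathsf{OPT}$. We can take $b_1=48$.*

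### 4.1 The Instance

Let $n$ be the power of two with $\Delta/4<n\le\Delta/2$, and let $g=n^{-1/\kappa}$. For $x\in\mathcal X$, let $d_x$ be the largest power of two that does not exceed $g^{-x}$, so that $d_0=1$ and $d_\kappa=n$. We assume that $\Delta$ is large enough for the $d_x$ to be distinct. Smaller values of $\Delta$ are covered by enlarging $b_C$. For $C=1$, we need only $\Delta\ge4$, and the stated bound is trivial for $\Delta<4$.

There are $2n$ days, and a customer always chooses the resource when it is offered. For each $x\in\mathcal X$, divide the days into consecutive blocks of $2d_x$ days, which we call *$x$-slots*. These partitions are nested. Let $\rho_x=(2C)^{|\{z\in\mathcal X:\,z>x\}|}$. The requests are as follows.

| Interval | Revenue | Expected number of requests |
|---|---|---|
| Each $x$-slot, $x\in\mathcal X$ | $\rho_xd_x$ | $\nu_x=g^{1-h(x)}$ |
| Each single day | $0$ | $2Cn/g$ |

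Take $Q$ to be any integer that is at least the total expected number of requests. The arrival probability of each interval in each period is its expected number of requests divided by $Q$. The single-day requests serve only to rule out the use of negative prices.

The $\kappa$-slot covers all days, pays $n$ and has $\nu_\kappa=1$. Accepting only this slot shows that

$$\mathsf{OPT}\ge(1-1/e)\,n.\tag{4}$$

### 4.2 Bounding the Sales of a Slot

**Proposition 4.2 (Sales of a Slot)** *Under any adaptive bid price policy, the expected number of bookings of each slot is at most $(4C+1)g$.*

*Proof:* Fix an $x$-slot $I$. If $x\le C$, then $\nu_x=g$ and we are done. Otherwise, let $t=h(x)$ and $x_c=x_c(h,t)$, so that $x_C=x$. We classify periods by the state and the prices at their start, which are independent of the request in that period.

Call a period *negative* if $I$ is available and some day of $I$ has a negative price. In such a period, a request for that day arrives with probability $2Cn/(gQ)$ and is accepted. At most $2Cn$ bookings fit in the calendar, so the expected fraction of negative periods is at most $g$.

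Call a period *active* if $I$ is available, its days have nonnegative prices, and these prices sum to at most $\rho_xd_x$. Let $\alpha$ be the expected fraction of active periods. The slot $I$ can be booked only in negative or active periods, so its expected number of bookings is at most $\nu_x(\alpha+g)$. Because $\nu_x=g^{1-t}\le1$, it suffices to prove that $\alpha\le4Cg^t$.

For $c=0,\ldots,C$, call the $x_c$-slots inside $I$ the *slots of level $c$*. A slot of level $c$ is *low* if fewer than $c$ units have been sold on each of its days. Define

$$B_c=\frac1Q\sum_{q=1}^Q\mathbb E\Big[\mathbb 1_{\{q\text{ is active}\}}\times\big(\text{fraction of the slots of level $c$ that are low at the start of }q\big)\Big].$$

No slot of level 0 is low, so $B_0=0$. The only slot of level $C$ is $I$, which is low exactly when it is available, so $B_C=\alpha$.

Fix $c\ge1$ and an active period. The fraction of low slots at level $c$ equals the fraction of slots at level $c-1$ that have a low parent at level $c$. Each slot of level $c-1$ with a low parent falls into one of three cases.

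First, the slot may itself be low. These slots contribute at most $B_{c-1}$ to $B_c$.

Second, its price may be at least its revenue. The prices in $I$ are nonnegative and sum to at most $\rho_xd_x$. Hence the fraction of such slots is at most $\rho_x/\rho_{x_{c-1}}\le1/(2C)$, and they contribute at most $\alpha/(2C)$.

Third, the slot may be priced below its revenue and not be low. It is available because $I$ is available, so a request for it is accepted. One of its days already has at least $c-1$ units sold, so after this booking its parent is never low again. Such a booking can occur at most once for each of the $d_x/d_{x_c}$ parents. Each slot of level $c-1$ is requested with probability $\nu_{x_{c-1}}/Q$ per period. Thus, the expected number of pairs of an active period and a slot in the third case is at most $Qd_x/(d_{x_c}\nu_{x_{c-1}})$. Dividing by $Q$ and by the number $d_x/d_{x_{c-1}}$ of slots, their contribution is at most

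$$\frac{d_{x_{c-1}}}{d_{x_c}\,\nu_{x_{c-1}}}\overset{(a)}{\le}2\,g^{\,x_c-x_{c-1}-1+h(x_{c-1})}\overset{(b)}{=}2g^t,$$

where $(a)$ uses $g^{-z}/2<d_z\le g^{-z}$ and $(b)$ is (3).

The three cases give $B_c\le B_{c-1}+\alpha/(2C)+2g^t$. Summing over $c$ yields $\alpha\le\alpha/2+2Cg^t$, as required. ■

**Proof of Theorem 4.1:** There are $n/d_x$ slots of scale $x$. By Proposition 4.2, the expected revenue of the policy is at most

$$\bar R=(4C+1)\,g\,n\sum_{x\in\mathcal X}\rho_x.$$

The theorem follows from (4) and $g<(4/\Delta)^{1/\kappa}$. For $C=1$, we have $\bar R=15gn$, and $30/(1-1/e)<48$. ■

### 4.3 Repeated Rollout

The rollout of a policy whose decisions depend on the period and the state is the greedy policy with respect to its exact value functions. It earns at least as much as the original policy; see Bertsekas (2017). A rollout policy is generally not a bid price policy, but the square root limit still applies.

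**Theorem 4.3 (Limit on Rollout)** *For every $\Delta\ge8$, there is an instance with one resource of unit capacity, $\mathsf D_{\min}=1$ and $\mathsf D_{\max}\le\Delta$ with the following property. Start from any bid price policy whose prices and tie-breaking depend only on the period and the state, and apply at most $\Delta/2$ rounds of rollout. The resulting policy obtains at most $135\,\mathsf{OPT}/\sqrt\Delta$.*

*Proof:* Let $k=\lfloor\Delta/2\rfloor$. Take the instance of Section 4.1 for $C=1$, with $n$ now the power of two in $(\Delta/8,\Delta/4]$. Append $k$ days. Before the first period, insert $k$ periods, labeled $k,k-1,\ldots,1$ in chronological order. In the inserted period $j$, a request for $[1,2n+j]$ arrives with certainty and pays $(1+j/k)\bar R$. Accepting it rules out every other booking.

Let $\pi_0$ be the initial policy, and let $\pi_j$ be the rollout of $\pi_{j-1}$. We claim that $\pi_j$ accepts the request in the inserted period $j$ when all days are free. For $j=1$, rejecting it has a continuation value of at most $\bar R$ under $\pi_0$, by the proof of Theorem 4.1. For $j>1$, rejecting it has a continuation value of $(1+(j-1)/k)\bar R$ under $\pi_{j-1}$, by induction. In both cases, accepting is strictly better.

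Hence $\pi_k$ earns $2\bar R=30gn$, and $\pi_0,\ldots,\pi_{k-1}$ earn no more. Inequality (4) still holds and $g<\sqrt{8/\Delta}$, which gives the bound. ■

## 5. Static Bid Prices with a Matching Guarantee

We now show that the exponent in Theorem 4.1 is attained without looking at the state.

**Theorem 5.1 (Performance of Static Bid Prices)** *For each $C\ge1$, there is a constant $a_C>0$ with the following property. On every instance with $C_i\ge C$ for all $i$, and for every fixed tie-breaking rule in (1), some static bid price policy obtains at least $a_C\,\Delta^{-1/\kappa_C}\,\mathsf{OPT}$. We can take $a_1=1/330$.*

The policy has three ingredients. We take the prices from a linear program that exaggerates the demand for short stays. We close some days, which limits the length of the stays that we sell. Finally, we sell only in a random subset of the periods.

### 5.1 A Weighted Linear Program

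Call the days that are multiples of $\mathsf D_{\min}$ *markers*, and number the markers consecutively. The *width* $w(J)$ of an interval is the number of markers in it, so $1\le w(J)\le\Delta$ for $J\in\mathcal F$. In this section, let

$$K=\max\{1,\lceil\log_2\Delta\rceil\},\qquad g=2^{-K/\kappa},\qquad m_i=\lfloor C_i/C\rfloor.$$

Note that $\Delta\le2^K\le2\Delta$. Fix $s\in\mathcal H$ with $x_C(s,1)=\kappa$, to be specified in Section 5.4. Define the weight function $u:[1,\infty)\to[g,1]$ by

$$u(g^{-x})=g^{1-s(x)}.$$

Because $s\in\mathcal H$, both $u(d)$ and $d/u(d)$ are nondecreasing in $d$.

A *plan* is an array $y$ that satisfies $0\le y^q_{i,J}\le\lambda^q_J\sum_S\mu^q_J(S)\phi^q_i(S)$ for some distributions $\mu^q_J$ over assortments. The set of plans is convex, and reducing entries toward zero preserves it. The expected bookings of any policy form a plan. A price vector $p$ induces the plan $y(p)$ with entries $\lambda^q_J\phi^q_i(A^q_J(p))$. Define

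$$V(y)=\sum_{q,i,J}\frac{r_{i,J}\,y^q_{i,J}}{u(w(J))},\qquad L_{i,\ell}(y)=\frac1{m_i}\sum_q\sum_{J\ni\ell}\frac{y^q_{i,J}}{u(w(J))}.$$

For a set $E$ of closed markers, consider the problem

$$W(E)=\max\Big\{V(y):\ y\text{ is a plan},\ \ y^q_{i,J}=0\text{ if }J\cap E\ne\varnothing,\ \ L_{i,\ell}(y)\le1\text{ for all }i\text{ and markers }\ell\Big\}.\tag{5}$$

Take the expected bookings of an optimal policy and multiply the entries for $J$ by $u(w(J))/(2C-1)$. Because $C_i\le(2C-1)m_i$, the result is feasible for $E=\varnothing$. Therefore,

$$W(\varnothing)\ge\mathsf{OPT}/(2C-1).\tag{6}$$

The next lemma implements a nearly optimal solution of (5) through prices, without any control over ties. Its proof is in Appendix B.

**Lemma 5.2 (Implementation by Prices)** *For every $E$ and $\epsilon\in(0,\frac12]$, there is a finitely supported distribution over nonnegative price vectors such that $y=\mathbb E[y(p)]$ is feasible for (5) and $V(y)\ge W(E)-3\epsilon\,W(\varnothing)$.*

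### 5.2 Closing Days

Set $\epsilon=1/(30K)$ and $E_K=\varnothing$. For $k=K,K-1,\ldots,1$, carry out two steps.

- **Compute Prices:** Apply Lemma 5.2 to $E_k$ to obtain a distribution $\mathcal D_k$ and a plan $y^{(k)}$. Let $G_k=\sum_{q,i,J}r_{i,J}\,y^{(k),q}_{i,J}$ be the unweighted revenue of this plan.
- **Close a Grid:** Among the residue classes of markers modulo $2^{k-1}$, choose one such that the intervals that meet it contribute the least to $V(y^{(k)})$. Add this class to $E_k$ to obtain $E_{k-1}$.

Write $W_k=W(E_k)$. The set $E_0$ contains all markers, so $W_0=0$, and we set $G_0=0$. Every interval used by $y^{(k)}$ has width at most $2^k$. For $k=K$, this holds because $\Delta\le2^K$. For $k<K$, it holds because $E_k$ contains a residue class modulo $2^k$.

An interval $J$ meets at most a $w(J)/2^{k-1}$ fraction of the residue classes. Deleting from $y^{(k)}$ the intervals that meet the chosen class thus reduces $V$ by at most

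$$\sum_{q,i,J}\frac{w(J)}{2^{k-1}}\cdot\frac{r_{i,J}\,y^{(k),q}_{i,J}}{u(w(J))}\le\frac{2G_k}{u(2^k)},$$

where the inequality holds because $d/u(d)$ is nondecreasing. The remaining plan is feasible for $E_{k-1}$, so

$$W_k\le W_{k-1}+\frac{2G_k}{u(2^k)}+3\epsilon W_K.$$

For $k\ge1$, we also have $W_k\le G_k/g+3\epsilon W_K$, because $u\ge g$. Combining these inequalities incurs at most $K$ error terms. Hence, for every $k_0\in\{0,\ldots,K\}$,

$$\frac9{10}\,W_K\le\frac{G_{k_0}}g+\sum_{k=k_0+1}^K\frac{2G_k}{u(2^k)}.\tag{7}$$

### 5.3 Selling in a Subset of the Periods

Let $\xi_k=k\kappa/K$, so that $2^k=g^{-\xi_k}$, and let $\theta_k=g^{(\Phi s)(\xi_k)}$. *Policy $k$* draws the price vector of each period in advance, independently across periods. With probability $\theta_k/9$, it draws from $\mathcal D_k$. Otherwise, it prices every marker at $r_{\max}+1$, which sells nothing by (2). Every outcome of these draws is a static bid price policy.

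**Proposition 5.3 (Revenue of Policy $k$)** *For $k=1,\ldots,K$, the expected revenue of policy $k$ is at least $\theta_kG_k/18$.*

*Proof:* Write $\theta=\theta_k$. An *attempt* on $(i,J)$ occurs when a customer requests $J$ and chooses $i$, whether or not $i$ is available. Attempts are independent across periods, and an attempt on $(i,J)$ occurs in period $q$ with probability $(\theta/9)\,y^{(k),q}_{i,J}$. It suffices to show that each attempt succeeds with conditional probability at least $1/2$.

Fix a resource $i$. Give each attempt on it one of $m_i$ colors, independently and uniformly. Fix a color, and let $\psi^q_J$ be the probability of an attempt of that color on $(i,J)$ in period $q$. The feasibility of $y^{(k)}$ gives

$$\sum_q\sum_{J\ni\ell}\frac{\psi^q_J}{u(w(J))}\le\frac\theta9\qquad\text{for every marker }\ell.\tag{8}$$

For an integer $d\ge1$ and an interval $I$, consider the event that some day of $I$ is covered by at least $c$ attempts of this color, each of width at most $d$. Let $P_c(d)$ be the largest probability of this event over intervals $I$ with $1\le w(I)\le d$. Thus, $P_0(d)=1$.

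Suppose that the event occurs with $c\ge1$, and let $J$ be a widest of the $c$ attempts. Then $J$ meets $I$. The other $c-1$ attempts come from other periods, have width at most $w(J)$, and cover a common day of $J$. By independence and a union bound, the probability of the event is at most

$$\sum_q\ \sum_{J:\,J\cap I\ne\varnothing,\ w(J)\le d}\psi^q_J\,P_{c-1}(w(J)).$$

The markers of the intervals in this sum all lie in a set of at most $3d$ markers. Adding (8) over this set shows that the sum of $\psi^q_J\,w(J)/u(w(J))$ over the same pairs $(q,J)$ is at most $\theta d/3$. Therefore,

$$P_c(d)\le\frac{\theta d}3\ \max_{1\le d'\le d}\frac{u(d')\,P_{c-1}(d')}{d'}.\tag{9}$$

Define $n_0=1$ and $n_{c+1}=n_c/(\theta\,u(n_c))$. Taking logarithms recovers (3), so $n_c=g^{-x_c(s,t)}$ with $t=(\Phi s)(\xi_k)$. Because $\xi_k\le\kappa=x_C(s,1)$, the definition of $\Phi$ gives $n_C\ge2^k$.

We claim that $P_c(d)\le d/(3n_c)$ for all $d$ and $c=1,\ldots,C$. We have $P_{c-1}(d')\le\min\{1,d'/n_{c-1}\}$, trivially for $c=1$ and by induction otherwise. Since $u(d')$ is nondecreasing and $u(d')/d'$ is nonincreasing, the maximum in (9) is at most $u(n_{c-1})/n_{c-1}$. This proves the claim.

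For $c>C$, inequality (9) and $\theta u\le1$ give a further factor of $1/3$ at each step. Hence

$$\sum_{c\ge C}P_c(2^k)\le\frac{2^k}{n_C}\Big(\frac13+\frac19+\cdots\Big)\le\frac12.\tag{10}$$

Now consider an attempt on $(i,I)$ in period $q$, so that $w(I)\le2^k$. Let $H_j$ be the largest number of earlier attempts of color $j$ that cover one day of $I$. These variables are independent of period $q$. The attempt can fail only if $\sum_jH_j\ge C_i\ge m_iC$, which implies $\sum_j(H_j-C+1)^+\ge m_i$. By (10),

$$\mathbb E\big[(H_j-C+1)^+\big]=\sum_{c\ge C}\mathbb P\{H_j\ge c\}\le\frac12.$$

Markov's inequality bounds the failure probability by $1/2$. ■

### 5.4 Choosing the Weights

Let $R=\max_k\theta_kG_k/18$. By Proposition 5.3, some static bid price policy earns at least $R$. Suppose that $\theta_{k_0}=1$. Substituting $G_k\le18R/\theta_k$ into (7) and using (6), we obtain

$$\frac{\mathsf{OPT}}{2C-1}\le\frac{20R}g\Big[\mathbb 1_{\{k_0\ge1\}}+2\sum_{k=k_0+1}^Kg^{\,s(\xi_k)-(\Phi s)(\xi_k)}\Big].\tag{11}$$

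The choice $s=h$ makes every term of the sum equal to one, which proves Theorem 5.1 up to a factor of order $\log\Delta$. To remove this factor, we raise $s$ above $h$ between the critical scales.

**Lemma 5.4 (Slack Between Critical Scales)** *Let $C\ge2$ and $\mathcal X'=\mathcal X\cup\{C\}$. There are $s\in\mathcal H$ and $\delta>0$, depending only on $C$, such that $x_C(s,1)=\kappa$, the function $\Phi s$ vanishes on $[0,C]$, and*

$$s(x)-(\Phi s)(x)\ge\delta\min_{z\in\mathcal X'}|x-z|\qquad\text{for all }x\in[C,\kappa].$$

*Proof:* Let

$$s(x)=\min\Big\{1,\ \min_{z\in\mathcal X'}\big[h(z)+\tfrac23(x-z)^+\big]\Big\}.$$

This function lies in $\mathcal H$, is $\frac23$-Lipschitz and vanishes on $[0,C]$. Because $h$ is nondecreasing and $\frac12$-Lipschitz, we have $s=h$ on $\mathcal X'$.

The chain for $(s,0)$ is $0,1,\ldots,C$, so $\Phi s$ vanishes on $[0,C]$. For $z\in\mathcal X$ with $z>C$, the chain for $(h,h(z))$ lies in $\mathcal X$, so it is also the chain for $(s,h(z))$. Hence $\Phi s=h$ on $\mathcal X'$ and $x_C(s,1)=\kappa$.

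Let $z<z'$ be consecutive points of $\mathcal X'\cap[C,\kappa]$, and let $x\in[z,z']$. Using again that $h$ is nondecreasing and $\frac12$-Lipschitz,

$$s(x)=\min\{h(z)+\tfrac23(x-z),\ h(z')\}.$$

On $[C,\kappa]$, the slope of $\Phi s$ is at least $1/C$ and, by Lemma 3.1(c), at most $\sigma_C$. Thus,

$$(\Phi s)(x)\le\min\{h(z)+\sigma_C(x-z),\ h(z')-(z'-x)/C\}.$$

The result follows with $\delta=\min\{\frac23-\sigma_C,\frac1C\}$. ■

**Proof of Theorem 5.1:** For $C\ge2$, take $s$ from Lemma 5.4, and let $k_0$ be the largest $k\ge0$ with $\xi_k\le C$. Then $\theta_{k_0}=1$. Because $g^{|\xi_k-z|}=2^{-|k-zK/\kappa|}$, the sum in (11) is at most

$$\sum_{z\in\mathcal X'}\sum_{k\in\mathbb Z}2^{-\delta|k-zK/\kappa|}\le\frac{2|\mathcal X'|}{1-2^{-\delta}}.$$

This bound depends only on $C$. Since $g\ge(2\Delta)^{-1/\kappa}$, the result follows.

For $C=1$, take $s(x)=\min\{x/2,1\}$ and $k_0=0$. Then $x_1(s,t)=1+t$, so $(\Phi s)(x)=(x-1)^+$ on $[0,2]$. The $k$-th term of the sum in (11) is $2^{-\min\{k,K-k\}/2}$, so the sum is at most $3+2\sqrt2$. Hence

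$$\mathsf{OPT}\le40(3+2\sqrt2)\sqrt{2\Delta}\,R\le330\sqrt\Delta\,R.\qquad■$$

**Computing the Prices:** The weights $u$ and the numbers $\theta_k$ depend only on $C$ and $\Delta$. Given these, Appendix B and Section 5.2 compute every $\mathcal D_k$ and $G_k$ with polynomially many arithmetic operations and solutions of problem (1). We choose the $k$ that maximizes $\theta_kG_k$ and sample the prices, which attains the guarantee in expectation.

For unit capacities, the sampling can be removed. Theorem 3.1 of RSTB evaluates any randomized static policy exactly, using $N$ dynamic programs with $O(T^2)$ states per period. We can therefore fix the draws one period at a time without lowering the conditional expected revenue. Their rollout method then gives a policy that has the same guarantee and never offers an unavailable resource.

## 6. Conclusion

For interval bookings and any fixed minimum capacity $C$, the best worst-case guarantee of bid prices has order $\Delta^{-1/\kappa_C}$. With unit capacities, the guarantees of RSTB can be improved to order $1/\sqrt\Delta$ within the same class of policies. Recomputing the prices or performing rollout cannot improve this order further.

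Our results concern orders of growth, and we have not optimized the constants. The bound $1/(330\sqrt\Delta)$ overtakes the earlier guarantees only when $\Delta$ is far larger than in hotel applications. Two further questions remain. Our prices move up and down over time, whereas those of RSTB are nonincreasing, and we have not determined the best exponent under that restriction. Also, $a_C$ and $b_C$ depend on $C$, so our theorems do not settle the regime in which the capacity grows with $\Delta$.

## Appendix A: Properties of the Exponent

**Proof of Lemma 3.1:** Let $s,\tilde s\in\mathcal H$. If $s\le\tilde s$, then induction in (3) gives $x_c(s,t)\ge x_c(\tilde s,t)$, so $\Phi s\le\Phi\tilde s$. The iterates from zero therefore increase to some $h\in\mathcal H$. They are all 1-Lipschitz, so the convergence is uniform on bounded sets.

All chains lie in $[0,2C]$, and induction gives

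$$|x_C(s,t)-x_C(\tilde s,t)|\le C\sup_{[0,2C]}|s-\tilde s|.$$

Because $x_C$ has slope at least one in $t$, the same bound holds for $|\Phi s-\Phi\tilde s|$. Passing to the limit gives $\Phi h=h$.

If $s$ vanishes on $[0,C]$, then $x_C(s,0)=C$, so $\Phi s$ also vanishes on $[0,C]$. Hence all the iterates and $h$ vanish there. On $[C,\kappa]$, the function $h=\Phi h$ is the inverse of $x_C(h,\cdot)$. This proves (a) and the first claim in (b). Chains are nondecreasing, so each point $x_c$ of the chain of $x$ satisfies $0\le h(x_c)\le h(x)$. Each step $1+h(x)-h(x_c)$ thus lies in $[1,2]$.

For (c), let $s\in\mathcal H$ vanish on $[0,C]$ and be $\sigma$-Lipschitz with $\sigma\in\{\frac12,\frac23\}$. We have $x_1=1+t\le C$, so $x_2=2+2t$. If $x_c$ has slope at least $\beta$ in $t$, then $x_{c+1}$ has slope at least $1+(1-\sigma)\beta$. Hence the slope of $x_C$ is at least

$$\frac1\sigma+(1-\sigma)^{C-2}\Big(2-\frac1\sigma\Big).$$

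For $\sigma=\frac12$, this quantity equals 2, so all the iterates and $h$ are $\frac12$-Lipschitz. For $\sigma=\frac23$, it exceeds $\frac32$, and we let $\sigma_C$ be its reciprocal. ■

**Proof of Proposition 3.2:** Write $X(t)=x_C(h,t)$, so that $h(X(t))=t$ and $\kappa_C=X(1)$. For $C=1$ and $C=2$, we have $X(t)=1+t$ and $X(t)=2+2t$, respectively.

For $C=3$, we have $X(t)=3+3t-h(2+2t)$. Then $X(\frac13)=4$, so $h(4)=\frac13$ and $\kappa_3=6-\frac13=\frac{17}3$.

For $C=4$, we have $X(t)=4+4t-h(3+3t)$. First, $X(\frac2{13})=\frac{60}{13}$, so $h(\frac{60}{13})=\frac2{13}$. Next, $X(\frac7{13})=\frac{80}{13}-h(\frac{60}{13})=6$, so $h(6)=\frac7{13}$. Thus, $\kappa_4=8-\frac7{13}=\frac{97}{13}$.

For general $C$, fix $t$ and let $f(x)=1/(1+t-h(x))$ on $[0,X(t)]$. This function is nondecreasing and takes values in $[\frac12,1]$. By (3), its left Riemann sum along the chain is exactly $C$. The steps have length at most 2, so

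$$C\le\int_0^{X(t)}f(x)\,dx\le C+1.$$

We can write $f(x)=1-\int_0^{t-h(x)}(1+v)^{-2}dv$. For $0<v\le t$, the set of $x\ge0$ with $h(x)\le t-v$ is $[0,X(t-v)]$. Interchanging the integrals gives

$$C\le X(t)-(\mathcal KX)(t)\le C+1,\qquad\text{where }(\mathcal KX)(t)=\int_0^t\frac{X(t-v)}{(1+v)^2}\,dv.$$

On continuous functions on $[0,1]$, the operator $\mathcal K$ is positive and has norm at most $\frac12$. Hence $(\mathrm{Id}-\mathcal K)^{-1}=\sum_{j\ge0}\mathcal K^j$ exists, is positive, and maps the constant function 1 to $U$. Applying it to the last display gives $CU\le X\le(C+1)U$. ■

## Appendix B: Implementation by Prices

**Proof of Lemma 5.2:** Let $a=(i,\ell)$ range over the pairs of a resource and a marker outside $E$, and write $m_a=m_i$. If there are no such pairs, then $W(E)=0$, and we price every marker at $r_{\max}+1$. Otherwise, consider price vectors that equal $r_{\max}+1$ on $E$, equal zero on days that are not markers, and take values $p_a\ge0$ elsewhere. By (2), the plan $y(p)$ vanishes on intervals that meet $E$, and $L_a(y(p))=0$ whenever $p_a>r_{\max}$.

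Let $y^*$ be optimal for (5). For each $q$ and $J$, (1) and (2) show that $y(p)$ maximizes $\sum_iy^q_{i,J}\,(r_{i,J}-\sum_{\ell\in J}p_{i,\ell})$ over all plans $y$. Dividing by $u(w(J))$ and summing over $q$ and $J$ gives

$$V(y(p))-\sum_am_ap_aL_a(y(p))\ \ge\ V(y^*)-\sum_am_ap_aL_a(y^*)\ \ge\ W(E)-\sum_am_ap_a.\tag{12}$$

Let $\zeta=\max_{q,i,J}\lambda^q_J\,\phi^q_i(\{i\})\,r_{i,J}$. We have $0<\zeta\le r_{\max}$ because $\mathsf{OPT}>0$. The plan whose only nonzero entry is $u(w(J))\lambda^q_J\phi^q_i(\{i\})$, at a maximizing triple, shows that $\zeta\le W(\varnothing)$. Set

$$\Lambda=\frac Qg,\qquad\gamma=\frac\epsilon{\Lambda^2},\qquad p_0=\frac\zeta{\sum_am_a},\qquad M=\Big\lceil\frac{1+\ln(2r_{\max}/p_0)}{\gamma\epsilon}\Big\rceil.$$

Every plan satisfies $|L_a-1|\le\Lambda$. Start from $p^{(1)}_a=p_0$. For $j=1,\ldots,M$, write $L^{(j)}_a=L_a(y(p^{(j)}))$ and update

$$p^{(j+1)}_a=p^{(j)}_a\big[1+\gamma(L^{(j)}_a-1)\big].$$

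Each multiplier lies in $[\frac12,\frac32]$, and any price above $r_{\max}$ decreases. Thus, $0<p^{(j)}_a\le2r_{\max}$ throughout. Let $\bar y$ be the average of $y(p^{(1)}),\ldots,y(p^{(M)})$.

By (12), we have $V(y(p^{(j)}))\ge W(E)+\gamma^{-1}\sum_am_a(p^{(j+1)}_a-p^{(j)}_a)$. Averaging over $j$ and telescoping gives

$$V(\bar y)\ge W(E)-\frac\zeta{\gamma M}\ge W(E)-\epsilon\,W(\varnothing).$$

Next, the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ gives

$$\ln\frac{2r_{\max}}{p_0}\ge\ln\frac{p^{(M+1)}_a}{p_0}\ge\gamma M\big(L_a(\bar y)-1\big)-\gamma^2\Lambda^2M.$$

Therefore, $L_a(\bar y)\le1+2\epsilon$.

With probability $1/(1+2\epsilon)$, draw one of $p^{(1)},\ldots,p^{(M)}$ uniformly. Otherwise, price every marker at $r_{\max}+1$. The resulting plan is $\bar y/(1+2\epsilon)$, which is feasible for (5). Because $W(E)\le W(\varnothing)$, its value is at least $W(E)-3\epsilon W(\varnothing)$. Finally, $M$ is polynomial in $Q$, $\Delta$, $1/\epsilon$ and the encoding length of the data, and each iteration solves (1) once for each $q$ and $J$. ■
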